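# Inferring Chains and Cycles from Compressed Walks, from Edited Walks, and in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smallest edge-colored chain or cycle consistent with the $n$ colors seen along a walk can be found in $O(n)$ sequential time. We show that solutions for two parts of a walk can be combined with $O(\log n)$ longest-common-prefix queries and $O(\log^2 n)$ further steps. This has three consequences. If the walk is given by a straight-line program with $g$ rules, the smallest chain and cycle can be found in $O(g\log^2 n)$ time. If walks are edited, split and concatenated, the answers can be maintained in $O(\log^3 N)$ time per operation, where $N$ bounds the lengths and the number of operations. These two algorithms are Las Vegas algorithms for the word RAM, meet their bounds with high probability, and return the graphs in compressed form. Finally, for a fixed set of colors, a deterministic CREW PRAM solves the original problem in $O(\log^4 n)$ time and $O(n)$ work. Cycles with one or two edges are allowed throughout.

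## 1 Introduction

A walk in an undirected, edge-colored graph outputs the colors of the edges it crosses. The graph is *consistent* with a string $w$ if $w$ is the output of a walk that crosses every edge. Aslam and Rivest [1] asked for the smallest consistent graph of bounded degree. For degree bound 2 there are three problems:

- find the shortest chain on which $w$ is an *end-to-end* walk, that is, a walk from the left end to the right end;
- find the shortest chain consistent with $w$;
- find a shortest cycle consistent with $w$.

For $w=$ `abccbbcabba`, the answers are the chain `abcabba`, the chain `abcab` and the cycle `abc`. As in [10], graphs may have loops and parallel edges, so a cycle may have one or two edges.

Must the whole walk be processed, one color after another, to solve these problems? We show that it need not. Let $n=|w|$. For all three problems we obtain the following.

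1. **Compressed walks (Theorem 6).** If $w$ is given by a straight-line program with $g$ rules, $O(g\log^2 n)$ time suffices. Here $g$ can be as small as $O(\log n)$.
2. **Edited walks (Theorem 7).** After linear preprocessing, a color or an entire factor can be deleted, moved, copied or reversed, or a new color inserted, anywhere in the walk in $O(\log^3 N)$ time. The new answers take $O(\log^2 N)$ time. Here $N$ bounds the lengths and the number of operations.
3. **Parallel inference (Theorem 8).** For a fixed set of colors, an explicitly given walk can be processed deterministically in $O(\log^4 n)$ time and $O(n)$ work on a CREW PRAM. In particular, these problems are then in NC.

In the first two results the answers are always correct and the time bounds hold with high probability on a word RAM. A graph is returned as its number of edges, together with a structure that reports the color of any edge in logarithmic time.

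Aslam and Rivest showed that the end-to-end answer is the normal form of $w$ under the rule $xx^Rx\to x$. They obtained time $O(n^3)$ for chains and $O(n^5)$ for cycles. Raghavan [12] lowered both bounds to $O(n\log n)$, reduced the other two problems to the end-to-end problem in linear time, and proved NP-completeness for degree bounds above 2. Narisada, Hendrian, Yoshinaka and Shinohara [10] gave an online $O(n)$ algorithm, which is the best published bound that we know. All of these algorithms are sequential and work on the explicit string. We know of no earlier algorithm that is polynomial in $g$, handles arbitrary edits in sublinear time, or runs in polylogarithmic parallel time.

Two ideas are borrowed. Contracting short patterns before long ones is due to Raghavan. Writing a reduced product as a prefix of one factor followed by a suffix of the other is familiar from compressed computation in free groups [8]. There a single comparison finds the cancellation. Our contribution is a way to find it for the rule $xx^Rx\to x$.

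Section 2 describes the method informally, and Section 3 collects definitions and known results. Section 4 treats chains and Section 5 treats cycles. Section 6 derives the three results above. Section 7 contains the deferred proofs about contractions.

## 2 Intuition

Suppose that $u$ and $v$ are already in normal form. Every pattern $xx^Rx$ in $uv$ crosses the seam between them, and contracting it removes a suffix of $u$ and a prefix of $v$. The normal form of $uv$ is therefore described by two numbers.

The difficulty is that one contraction can create the next. On a chain with $k$ distinct colors, walk $k$ steps right, then $k-1$ steps left, then $k-2$ steps right, and so on. For $k=3$ this spiral outputs $u=$ `abccbb`, and $uu^R$ reduces as

$$\texttt{abccbbbbccba}\to\texttt{abccbbccba}\to\texttt{abccba}.$$

In general there are $k-1=\Theta(\sqrt n)$ such steps. When two different spirals meet, their turns are consumed in an interleaved order that depends on both lengths and colors.

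We work at scales $s=1,2,4,\ldots$, and at each scale we cut the string at the centers of palindromes of radius $s$. Contractions between consecutive cuts turn out to create no new cuts. They consume one spiral on the left of the seam and one on the right, and in each spiral the excursions in a given direction are prefixes of one another. This leaves only four candidates for the point where the process stops. We test those four and skip all the intermediate steps.

## 3 Preliminaries

We identify a chain with its string of colors. The *positions* of a string $w$ are the vertices $0,\ldots,|w|$ of that chain, and $w[a,b]$ is the factor between positions $a$ and $b$. We write $x^R$ for the reverse of $x$, $\varepsilon$ for the empty string, and $x\preceq y$ if $x$ is a prefix of $y$. Two prefixes of the same string are comparable under $\preceq$. Input walks are nonempty. A *palindrome* always means a nonempty string $tt^R$, and its *radius* is $|t|$.

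**Definition 1** *A position is an* $s$-center *if a palindrome of radius $s$ is centered there. A* fold *of size $d\ge1$ is an occurrence of $xx^Rx$ with $|x|=d$. Its* pivots *are the two positions that separate its thirds.*

Thus $p<q$ are the pivots of a fold exactly when both are $(q-p)$-centers. We write $w\to w'$ if $w'$ is obtained by *contracting* a fold $xx^Rx$ to $x$. A fold of size $d$ has period $2d$, so deleting any factor of length $2d$ from it has the same effect. A string with no fold is *irreducible*.

**Theorem 1 (Aslam and Rivest [1])** *A string $w$ is an end-to-end walk on a chain $z$ if and only if $w\xrightarrow{*}z$. There is exactly one irreducible string $\mathrm{nf}(w)$ with $w\xrightarrow{*}\mathrm{nf}(w)$, and it is the shortest such chain.*

Uniqueness is only sketched in [1], so Section 7.3 includes a short proof.

**Definition 2** *A nonempty string is* blunt *if none of its prefixes or suffixes is a palindrome.*

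**Lemma 1** *If a position is strictly inside an occurrence of a blunt string, then so is every palindrome centered there. If one pivot of a fold is strictly inside the occurrence, then so is the whole fold.*

**Proof:** A palindrome that reached an end of the occurrence would reach the nearer end. Shrinking it would give a palindromic prefix or suffix. A fold is the union of two palindromes, each centered at one pivot and reaching the other, so the second claim follows by applying the first twice. ∎

**Definition 3** *A string is* $s$-clean *if it has no fold of size less than $s$. Cutting it at all its $s$-centers gives its* $s$-blocks. *A fold is* tight *(at scale $s$) if its pivots are consecutive $s$-centers.*

In an $s$-clean string, distinct $s$-centers are at least $s$ apart. Every fold of size less than $2s$ is therefore tight. Hence an $s$-clean string with no tight fold is $2s$-clean.

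An *LCP query* returns the length of the longest common prefix of two factors of the strings at hand or of their reverses. One query tests an equality, a prefix relation or a palindrome. An *IPM query* takes factors $P,T$ with $|T|<2|P|$ and returns the starting positions of $P$ in $T$, which form an arithmetic progression.

We use the following data structure of Gawrychowski et al. [4]. For the queries, see [2, Section 7] and [3, Corollary 1.3].

**Theorem 2** *A collection of strings of total length $N^{O(1)}$ can be maintained by a Las Vegas algorithm on a word RAM with the following time bounds, which hold with high probability. Inserting an explicit string of length $\ell$ takes $O(\ell+\log N)$ time. Concatenation and splitting, which preserve their arguments, take $O(\log N)$ time. So do access to a symbol, an LCP query and an IPM query on stored strings.*

We store every string together with its reverse. Machine words have $\Omega(\log N)$ bits, and colors are integers bounded by $N^{O(1)}$.

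## 4 Inference of Linear Chains

### 4.1 Joining End-to-End Walks

Given irreducible strings $u$ and $v$, we want $\mathrm{nf}(uv)$. The first step is to see that tight contractions respect the division into blocks.

**Lemma 2** *Let $w$ be $s$-clean.*

*(a) The tight folds of $w$ correspond to the triples $A,B,C$ of consecutive $s$-blocks such that $B^R$ is a suffix of $A$ and a prefix of $C$. The middle third of the fold is $B$.*

*(b) Contracting a tight fold gives an $s$-clean string. Its $s$-blocks are those of $w$, except that what remains of $ABC$ is a single block.*

The proof is in Section 7.1.

Now fix $s$, and let $w=u'v'$ be $s$-clean, with $u'$ and $v'$ irreducible. Put $m=|u'|$, and choose an $s$-block $w[a_0,b_0]$ with $a_0\le m\le b_0$. Let $a_0>a_1>\cdots$ and $b_0<b_1<\cdots$ be the block boundaries going outward, including the ends of $w$. Set

$$X_0=w[a_0,m],\quad X_i=w[a_i,a_{i-1}],\qquad Y_0=w[m,b_0],\quad Y_j=w[b_{j-1},b_j]$$

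for $i,j\ge1$. The strings $X_0$ and $Y_0$ may be empty.

Let $I$ be the least $i\ge0$ such that $X_{i+1}$ does not exist or does not end with $X_i^R$. Let $J$ be the least $j\ge0$ such that $Y_{j+1}$ does not exist or does not begin with $Y_j^R$. These indices mark the extents of the two spirals. Put $l_{-1}=r_{-1}=\varepsilon$. There are unique strings $l_0,\ldots,l_I$ and $r_0,\ldots,r_J$ with

$$X_i=l_i^R\,l_{i-1},\qquad Y_j=r_{j-1}^R\,r_j, \tag{1}$$

and they satisfy

$$l_{i-1}\preceq l_{i+1}\quad(0\le i<I),\qquad r_{j-1}\preceq r_{j+1}\quad(0\le j<J). \tag{2}$$

Indeed, $l_0=X_0^R$. If $i<I$, then $X_{i+1}$ ends with $X_i^R=l_{i-1}^Rl_i$, which defines $l_{i+1}$ and gives (2). The right side is symmetric.

**Definition 4** *A pair $(i,j)$ with $0\le i\le I$ and $0\le j\le J$ is* admissible *if*

$$i\equiv j \pmod 2,\qquad l_{i-1}\preceq r_j,\qquad r_{j-1}\preceq l_i .$$

*For such a pair, let $W(i,j)=w[0,a_i]\;l_i^R\,r_j\;w[b_j,|w|]$.*

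The pair $(0,0)$ is admissible, and $W(0,0)=w$. By (1), $w[0,a_i]\,l_i^R$ is a prefix of $u'$ and $r_j\,w[b_j,|w|]$ is a suffix of $v'$.

**Lemma 3** *If $(i,j)$ is admissible, then $w\xrightarrow{*}W(i,j)$, and $W(i,j)$ is an $s$-clean string with $s$-blocks*

$$\ldots,\ X_{i+2},\ X_{i+1},\ l_i^Rr_j,\ Y_{j+1},\ Y_{j+2},\ \ldots$$

*If moreover $i+j$ is maximum among admissible pairs, then $W(i,j)$ is $2s$-clean.*

The proof is in Section 7.2. We now locate such a maximum pair. Define

$$F(j)=\max\{i\in[0,I]: i\equiv j \ (\mathrm{mod}\ 2),\ l_{i-1}\preceq r_j\},$$
$$G(i)=\max\{j\in[0,J]: j\equiv i \ (\mathrm{mod}\ 2),\ r_{j-1}\preceq l_i\}.$$

For $e\in\{0,1\}$, let $I_e$ and $J_e$ be the largest integers of parity $e$ in $[0,I]$ and $[0,J]$. The *candidates* are the pairs

$$\bigl(F(J_e),\,G(F(J_e))\bigr)\quad\text{and}\quad\bigl(F(G(I_e)),\,G(I_e)\bigr),\qquad e=0,1,$$

omitting any that are undefined.

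**Lemma 4** *An admissible pair $(i,j)$ that maximizes $i+j$ is a candidate.*

**Proof:** We have $G(i)\ge j$, and $(i,G(i))$ is admissible by (2). Hence $j=G(i)$, and likewise $i=F(j)$. Let $e$ be the parity of $i$. By (2), $F(J_e)\ge i$ and $G(I_e)\ge j$. It suffices to show that one of these is an equality.

Suppose that $F(J_e)>i$. Then $i+2\le I$, and both $l_{i+1}$ and $r_j$ are prefixes of $r_{J_e}$. If $l_{i+1}\preceq r_j$, then $(i+2,j)$ is admissible, contrary to maximality. So $r_j\preceq l_{i+1}$. Symmetrically, $G(I_e)>j$ implies $j+2\le J$ and $l_i\preceq r_{j+1}$. If both inequalities were strict, $(i+1,j+1)$ would be admissible, again contrary to maximality. ∎

To compute the candidates we keep the blocks in a tree. The *$s$-list* of a string is a persistent AVL tree with one node for each $s$-block, in order. The node for a block $B$ stores $|B|$ and two flags. One says whether $B^R$ is a suffix of the preceding block, and the other whether $B^R$ is a prefix of the following block. A flag is false if the neighbor does not exist.

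Each subtree also stores its number of blocks, the sum and the alternating sum of their lengths, and the conjunction of each flag. For strings of length at most $n$, we can then split or concatenate lists, locate a position or a block, and find the nearest false flag in $O(\log n)$ time. Old lists are left unchanged.

The *record* of an irreducible string $u$ consists of the $s$-lists of $u$ and of $u^R$ for all powers of two $s\le|u|$. For larger $s$ there is just one block.

**Lemma 5** *Suppose that we have the records of $u$ and $v$, where $|uv|\le n$. Let $w=u'v'$ be $s$-clean, where $u'$ is a prefix of $u$, $v'$ is a suffix of $v$, and $s$ is a power of two. If $s>1$, suppose that we also have the $(s/2)$-list of $w$. Then the $s$-list of $w$ can be built with $O(1)$ LCP queries and $O(\log n)$ further time.*

**Proof:** Let $m=|u'|$. The $s$-centers of $w$ at positions at most $m-s$ are those of $u$ in that range. Those at positions at least $m+s$ come from $v$ in the same way.

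If $s=1$, the only other position is $m$. If $s>1$, every other $s$-center is an $(s/2)$-center in the open interval $(m-s,m+s)$. There are at most four of these, since they are at least $s/2$ apart. Read them from the given list and test each one.

Now concatenate an initial part of the list of $u$, a constant number of new nodes, and a final part of the list of $v$. A flag depends only on two adjacent blocks, so only $O(1)$ flags must be recomputed. A factor of $w$ consists of at most two factors of $u$ and $v$, so each test takes $O(1)$ LCP queries on $u,v,u^R,v^R$. ∎

If $u'v'$ is irreducible, applying Lemma 5 for $s=1,2,4,\ldots$ to it and to its reverse builds its record. Taking one part empty gives the record of any prefix or suffix of an irreducible string.

```
Input:
  records of irreducible strings u and v
Output:
  a prefix u' of u and a suffix v' of v with u'v' = nf(uv),
  and the record of u'v'
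Procedure:
  u' = u;  v' = v;
  for s = 1, 2, 4, ... while s <= |uv|
    build the s-list of u'v';
    compute I, J and the candidates;
    (i,j) = an admissible candidate with largest i+j;
    shorten u' and v' so that u'v' = W(i,j);
    update the s-list;
  end
  build the record of u'v';
```

Figure 1: The join algorithm. The strings $u'$ and $v'$ are represented by their lengths.

**Theorem 3** *Let $u$ and $v$ be nonempty irreducible strings, and let $n=|uv|$. From their records, the deterministic algorithm in Figure 1 expresses $\mathrm{nf}(uv)$ as a prefix of $u$ followed by a suffix of $v$, and builds its record. It uses $O(\log n)$ LCP queries on $u,v,u^R,v^R$ and $O(\log^2n)$ further time.*

**Proof:** At the start of the iteration for $s$, we have $uv\xrightarrow{*}u'v'$ and $u'v'$ is $s$-clean. This is trivial for $s=1$, and Lemmas 3 and 4 carry it from $s$ to $2s$. The final string is thus irreducible, and it equals $\mathrm{nf}(uv)$ by Theorem 1.

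We show that an iteration takes $O(1)$ queries and $O(\log n)$ time. Lemma 5 builds the list. To find $I$, test whether $X_1$ ends with $X_0^R$ and, if it does, search leftward from $X_1$ for a false flag of the first kind. Find $J$ symmetrically. By (1),

$$|l_i|=|X_i|-|X_{i-1}|+\cdots+(-1)^i|X_0|.$$

The stored sums therefore locate any $l_i^R$, and similarly any $r_j$, as a factor of $u'v'$.

To evaluate $F(j)$, let $e$ be the parity of $j$. All the strings $l_{i-1}$ in the definition of $F(j)$ are prefixes of $l_{I_e-1}$. Compute the length $k$ of the longest common prefix of $l_{I_e-1}$ and $r_j$. Then $F(j)$ is the largest $i\le I$ of parity $e$ with $|l_{i-1}|\le k$, if there is one. These lengths are monotone by (2). One descent of the tree finds this $i$: at the node of $X_h$, $1\le h\le I$, the accumulated sums give both $|l_h|$ and $|l_{h-1}|$, and one of the two belongs to the sequence being searched.

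The function $G$ is evaluated in the same way, and admissibility takes two prefix tests. By Lemma 3, updating the list means replacing a run of nodes by one node and recomputing $O(1)$ flags.

There are $O(\log n)$ iterations. The final record takes $O(\log n)$ more applications of Lemma 5. ∎

We call this operation a *join*.

### 4.2 Inference of Linear Chains from General Walks

Aslam and Rivest treat general walks by also folding palindromic prefixes and suffixes, and Raghavan [12] reduces both general chains and cycles to the end-to-end case. We need such reductions in terms of joins. We claim no novelty for the descriptions of the optimal graphs here and in Section 5, but we prove them directly. One reason is that the extended rules determine a chain only up to reversal: `abba` folds to both `ab` and `ba`. Pratt-Hartmann [11] proves a related uniqueness theorem for colored vertices.

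**Lemma 6** *Let $z$ be nonempty and irreducible. Then $\mathrm{nf}(zz^R)=z_1z_1^R$, where $z_1$ is a nonempty prefix of $z$ with no palindromic suffix, and the chain $z_1$ is consistent with $z$.*

**Proof:** Starting from $z$, replace a string $\alpha xx^R$ with $x\neq\varepsilon$ by $\alpha x$ for as long as possible, and call the result $z_1$. At each step the new chain is consistent with the old string, and

$$(\alpha xx^R)(\alpha xx^R)^R=\alpha\,xx^Rx\,x^R\alpha^R\to(\alpha x)(\alpha x)^R.$$

It remains to show that $z_1z_1^R$ is irreducible. Both halves are irreducible, so a fold would have the midpoint strictly inside it. By symmetry we may assume that it has a pivot strictly left of the midpoint. The palindrome at the last such pivot reaches the midpoint. This gives $z_1$ a palindromic suffix, which is impossible. ∎

Given a walk $w$, apply Lemma 6 to $\mathrm{nf}(w)$ to obtain $z_1$. Apply it again to $z_1^R$, and call the resulting prefix $y^R$. We call $y$ the *core* of $w$. It is a suffix of $z_1$ with no palindromic prefix, so it is a blunt, irreducible factor of $\mathrm{nf}(w)$. Composing the walks shows that the chain $y$ is consistent with $w$.

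**Lemma 7** *If $w$ is the output of any walk on a chain $c$, then $y$ or $y^R$ is a factor of $\mathrm{nf}(c)$.*

**Proof:** Extend the walk to an end-to-end walk on $c$, with output $w_1ww_2$. By Theorem 1, $w_1\,\mathrm{nf}(w)\,w_2\xrightarrow{*}\mathrm{nf}(c)$, and the first string contains $y$.

Suppose that $y$ or $y^R$ occurs in a string $\alpha xx^Rx\beta$. Since $y$ is blunt and irreducible, Lemma 1 shows that neither pivot is strictly inside that occurrence. The occurrence thus lies in $\alpha x$, in $x^R$, or in $x\beta$. In each case $y$ or $y^R$ occurs in $\alpha x\beta$. The lemma follows by induction on the number of contractions. ∎

**Theorem 4** *The core of $w$ is the shortest chain consistent with $w$, and this chain is unique up to reversal. It can be obtained from the record of $\mathrm{nf}(w)$ at the cost of $O(1)$ joins.*

**Proof:** The first statement follows from Lemma 7. For the second, each of the two uses of Lemma 6 takes one join and the construction of the record of one prefix. ∎

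## 5 Inference of Cycles from Walks

The core also determines the best cycle.

**Theorem 5** *Let $y$ be the core of $w$, and let $\pi\le|y|$ be the smallest period of $y$. The cycle with colors $y[0,\pi]$ is a shortest cycle consistent with $w$.*

**Proof:** The chain $y$ winds onto this cycle and covers it, so the cycle is consistent with $w$.

Let $C$ be a shortest cycle on which $w$ is the output of some walk, whether or not that walk crosses every edge. Let $C$ have $k$ edges, and suppose that $k<\pi$. Unroll $C$ into a two-way infinite string $C^\infty$ of period $k$. The walk lifts to a finite factor of $C^\infty$. If $C^\infty$ has no fold, then by Lemma 7 it contains $y$ or $y^R$. So $y$ has period $k$, a contradiction.

Otherwise take a fold $xx^Rx$ of least size $d$ in $C^\infty$, with pivots $p$ and $q=p+d$. The position $p+k$ is also a $d$-center. If $d>k$, then $p$ and $p+k$ are the pivots of a smaller fold. If $k/2<d<k$, then so are $q$ and $p+k$. Two cases remain.

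Suppose that $d=k$ or $d=k/2$. Then $C^\infty$ has period $2d$ and is a repetition of $xx^R$, so it folds onto the chain $x$. Thus $w$ is a walk on $x$. Lemma 7 gives $\pi\le|y|\le d\le k$, a contradiction.

Suppose that $d<k/2$. Read from $q$, the cycle $C$ is $tx^R$, where $t=C^\infty[q,p+k]$ has length $k-d>d$. The string $t$ begins and ends with $x$, so it has period $k-2d$. On the cycle $C'$ with colors $t[0,k-2d]$, walk $k-d$ steps forward and then $d$ steps back. This walk is closed and outputs $tx^R$. It defines a color-preserving map from $C$ to $C'$, so $w$ is a walk on the shorter cycle $C'$. This contradicts the choice of $C$. ∎

The period can be found by a method of Kociumaka, Radoszewski, Rytter and Waleń [7], which we recall.

**Lemma 8** *The smallest period of a string $y$ of length $\ell$ can be found with $O(\log \ell)$ LCP queries, IPM queries and arithmetic operations.*

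**Proof:** We seek the longest *border*, that is, the longest proper suffix that is also a prefix. Consider each power of two $k<\ell$. A border of length in $[k,2k)$ starts at an occurrence of $y[0,k]$ in the suffix of length $\min(2k-1,\ell-1)$. One IPM query returns these positions $t_0<t_1<\cdots$. If there is just one, test it.

If there are several, their common difference $\delta<k$ is a period of $y[0,k]$. Let $A$ be the length of the longest prefix of $y$ with period $\delta$. Let $E$ be the end of the longest factor with period $\delta$ that starts at $t_0$; this end is the same for every $t_i$. Each of $A$ and $E$ takes one LCP query. If $E=\ell$, then $t_i$ starts a border exactly when $\ell-t_i\le A$. If $E<\ell$, a border requires $E-t_i=A$, which leaves one position to test. ∎

## 6 Compressed, Dynamic and Parallel Inference

In Sections 6.1 and 6.2, every string that has a record is kept in the collection of Theorem 2. A join adds its result with $O(1)$ splits and concatenations, so it takes $O(\log^2N)$ time in all. By Theorems 1, 4 and 5 and Lemma 8, all three answers for $w$ can be obtained from the record of $\mathrm{nf}(w)$ in $O(\log^2N)$ time. Each answer is a stored string.

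### 6.1 Compressed Walks

A *straight-line program* is a sequence of rules, each defining a string as a single color or as the concatenation of two earlier strings. The last rule defines $w$. We assume that every rule is used.

**Theorem 6** *Let $w$ have length $n$ and be given by a straight-line program with $g$ rules. A Las Vegas algorithm on a RAM with $\Omega(\log n)$-bit words solves all three inference problems in $O(g\log^2 n)$ time with high probability. It returns the size of each graph and a representation that gives the color of any edge in $O(\log n)$ time.*

**Proof:** Theorem 1 gives $\mathrm{nf}(w_1w_2)=\mathrm{nf}(\mathrm{nf}(w_1)\,\mathrm{nf}(w_2))$. So one join per concatenation rule yields the record of $\mathrm{nf}(w)$. The stored strings have total length $O(gn)=O(n^2)$, and we may take $N=n$. ∎

### 6.2 Edited Walks

Short pieces of a walk are best handled directly.

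**Lemma 9** *For an explicit string of length $\ell$, the normal form and its record can be computed deterministically in $O(\ell)$ time.*

**Proof:** Compute the normal form in linear time by [10]. Compute the largest palindrome radius at each of its positions in linear time by Manacher's algorithm [9]. There are at most $\ell/s$ $s$-centers, and the $2s$-centers are found by filtering them. The flag of a block $B$ toward a neighbor is true exactly when the neighbor's length and the radius at their common boundary are both at least $|B|$. Each $s$-list thus takes $O(1+\ell/s)$ time, and the sum is $O(\ell)$. ∎

**Theorem 7** *Let $N$ be a given bound on the lengths of the walks and on the number of operations. A Las Vegas data structure on a RAM with $\Omega(\log N)$-bit words maintains a collection of walks within the following time bounds, with high probability:*

- *$O(\ell+\log N)$ to insert an explicit walk of length $\ell$;*
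- *$O(\log^3N)$ to concatenate, split or reverse walks, preserving the arguments;*
- *$O(\log^2N)$ to solve all three inference problems for any walk in the collection, after which the color of any edge is available in $O(\log N)$ time.*

**Proof:** Let $L=\lceil\log^2N\rceil$. Represent a walk by a persistent AVL tree whose leaves hold explicit nonempty pieces of length at most $L$. Each node holds the record of the normal form of the string below it. A leaf is built by Lemma 9, and an internal node by one join. With each node we also create its mirror image, so reversal is immediate.

An explicit walk needs $\lceil\ell/L\rceil$ leaves and fewer than $\ell/L$ joins. A concatenation or split creates $O(\log N)$ internal nodes and at most two leaves, apart from mirror images. A query uses the record at the root. The total length of the stored strings stays polynomial in $N$. ∎

Each of the edits listed in Section 1 takes a constant number of these operations. So does inference from any factor of a stored walk.

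Randomness enters only through Theorem 2. The deterministic strings of Kempa and Kociumaka [6, Section 8] can be used instead, at the cost of a factor $(\log\log N)^{O(1)}$.

### 6.3 Parallel Inference

For a string of length $n$ over a fixed alphabet, Hariharan [5] builds the suffix tree in $O(\log^4n)$ time and $O(n)$ work on a deterministic CREW PRAM. Preprocessing for lowest common ancestors [13] takes a further $O(\log n)$ time and $O(n)$ work. One processor can then answer an LCP query on that string in constant time.

**Theorem 8** *For a fixed set of colors, all three inference problems for a walk of length $n$ can be solved on a deterministic CREW PRAM in $O(\log^4 n)$ time and $O(n)$ work, with the graphs written out explicitly.*

**Proof:** Let $L=\lceil\log^2n\rceil$, and cut $w$ into $\lceil n/L\rceil$ pieces of length at most $L$. Apply Lemma 9 with one processor per piece. Let $S$ be the concatenation of the resulting normal forms, and prepare $SS^R$ for constant-time LCP queries.

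Join the pieces along a balanced binary tree, one level at a time. By Theorem 3, the normal form at a node above $k$ pieces is a concatenation of at most $k$ factors of $S$. Keep these factors in an array, with their offsets.

To answer an LCP query during the join at this node, align its two arguments and merge their sorted lists of factor boundaries. This gives $O(k)$ comparisons between factors of $SS^R$. Perform them in parallel and select the first mismatch. The query takes $O(\log n)$ time and $O(k)$ work.

One processor performs the other steps of Figure 1, and the new array is copied in parallel. The join therefore takes $O(\log^2n)$ time and $O(k\log n+\log^2n)$ work. There are $O(n/L)$ nodes, and the sum of $k$ over all of them is $O((n/L)\log n)$. All the joins together take $O(\log^3n)$ time and $O((n/L)\log^2n)=O(n)$ work.

Find the core $y$ by Theorem 4 in the same way, and write out $\mathrm{nf}(w)$ and $y$. Finally, prepare $y$ for LCP queries and test all its possible periods in parallel, with one query each. Theorem 5 gives the cycle. ∎

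## 7 Contraction Results

### 7.1 Tight Contractions Preserve Blocks

**Proof of Lemma 2:** Let $w=\alpha xx^Rx\beta$, where the displayed fold is tight, and let $w'=\alpha x\beta$. Put $d=|x|$. Since $w$ is $s$-clean, $d\ge s$.

No $s$-center lies strictly between the pivots, so $x$ contains no palindrome of radius at least $s$. Suppose that $x$ had a prefix or suffix $tt^R$ with $0<|t|<s$. Then $x^Rx$ or $xx^R$ would contain $tt^Rtt^R$, and hence a fold of size less than $s$. Therefore $x$ is blunt. By Lemma 1, no occurrence of $x$ or $x^R$, in any string, has an $s$-center strictly inside it.

In particular, the outer thirds of the fold lie within the two blocks adjacent to its middle third. This proves one direction of (a), and the other is immediate.

For (b), whether a position $c\le|\alpha|$ is an $s$-center depends only on $\alpha x$, because $s\le d$. The answer is thus the same in $w$ and $w'$. Symmetrically, the $s$-centers at or after the start of $\beta$ depend only on $x\beta$. Between these two ranges, $w$ has exactly two $s$-centers, the pivots, and $w'$ has none. This proves the claim about blocks.

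Finally, suppose that $w'$ has a fold of size $e<s$ with pivots $p<q$. It lies in neither $\alpha x$ nor $x\beta$, since these are factors of $w$. So $p-e<|\alpha|$ and $q+e>|\alpha|+d$. The first inequality gives $p<|\alpha|+d$. The fold is not contained in the displayed $x$, so by Lemma 1, $p$ is not strictly inside it. Hence $p\le|\alpha|$. Symmetrically, $q\ge|\alpha|+d$. Then $e\ge d\ge s$, a contradiction. ∎

### 7.2 Admissible Pairs Describe the Tight Contractions

**Proof of Lemma 3:** Call an admissible pair *good* if it satisfies the first assertion of the lemma. The pair $(0,0)$ is good. Call $(i+1,j+1)$, $(i+2,j)$ and $(i,j+2)$ the *successors* of $(i,j)$.

**Claim 1** *If $(i,j)$ is good, then the tight folds of $W(i,j)$ correspond to the admissible successors $(i',j')$ of $(i,j)$. Contracting such a fold gives $W(i',j')$.*

Let $M=l_i^Rr_j$. Admissibility and (1) show that $X_i$ is a prefix of $M$ and that $Y_j$ is a suffix of $M$. The parts of $W(i,j)$ before and after $M$ are irreducible. So the triple of blocks of any tight fold includes $M$, and there are three cases.

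*The triple is $X_{i+1},M,Y_{j+1}$.* Suppose that it gives a fold. Then $X_{i+1}$ ends with $M^R$, and hence with $X_i^R$, so $i<I$. Likewise $j<J$. When $i<I$ and $j<J$, we have

$$X_{i+1}\,M\,Y_{j+1}=l_{i+1}^R\,\bigl(l_i\,l_i^R\,r_j\,r_j^R\bigr)\,r_{j+1}.$$

The conditions of Lemma 2(a) become $r_j\preceq l_{i+1}$ and $l_i\preceq r_{j+1}$. These say exactly that $(i+1,j+1)$ is admissible. When they hold, the factor in parentheses lies in the fold and has length $2|M|$. Deleting it gives $W(i+1,j+1)$.

*The triple is $X_{i+2},X_{i+1},M$.* Suppose that it gives a fold. Then $X_{i+2}$ ends with $X_{i+1}^R$, and both $X_{i+1}^R$ and $X_i$ are prefixes of $M$. If $X_{i+1}^R\preceq X_i$, then $X_{i+2}X_{i+1}X_i$ contains a fold, although it is a factor of the irreducible string $u'$. So $X_i\preceq X_{i+1}^R$, which means that $X_{i+1}$ ends with $X_i^R$. It follows that $i+2\le I$. When $i+2\le I$, we have

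$$X_{i+2}\,X_{i+1}\,M=l_{i+2}^R\,\bigl(l_{i+1}\,l_{i+1}^R\,l_i\,l_i^R\bigr)\,r_j .$$

The first condition of Lemma 2(a) then holds by the definition of $I$, and the second becomes $l_{i+1}\preceq r_j$. Since $r_{j-1}\preceq l_i\preceq l_{i+2}$, this says exactly that $(i+2,j)$ is admissible. When it holds, the factor in parentheses lies in the fold and has length $2|X_{i+1}|$. Deleting it gives $W(i+2,j)$.

*The triple is $M,Y_{j+1},Y_{j+2}$.* This is the mirror image of the previous case. The claim is proved.

By Claim 1 and Lemma 2(b), an admissible successor of a good pair is good. We next show that every admissible pair $(i,j)\ne(0,0)$ is a successor of an admissible pair.

If $j=0$, then $i\ge2$, and $(i-2,0)$ is admissible by (2). The case $i=0$ is symmetric. Now let $i,j\ge1$, and suppose that $(i-1,j-1)$ is not admissible. By symmetry we may assume that $l_{i-2}\not\preceq r_{j-1}$. Then $i\ge2$, because $l_{-1}=\varepsilon$. Both $l_{i-2}$ and $r_{j-1}$ are prefixes of $l_i$, so $r_{j-1}\preceq l_{i-2}$. Also $l_{i-3}\preceq l_{i-1}\preceq r_j$. Thus $(i-2,j)$ is admissible.

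By induction on $i+j$, every admissible pair is good. A pair that maximizes $i+j$ has no admissible successor. By Claim 1, its string $W(i,j)$ has no tight fold, and so it is $2s$-clean. ∎

### 7.3 Normal Forms Are Unique

We prove the uniqueness assertion of Theorem 1, using only Lemma 1. Call a fold $xx^Rx$ blunt if $x$ is blunt. If $x=x'tt^R$ with $t\ne\varepsilon$, then

$$xx^Rx\to(x't)(x't)^R(x't)\,t^R\to x$$

by two contractions of smaller size. A palindromic prefix is treated symmetrically. By induction, every contraction is a sequence of blunt contractions. Contractions shorten the string, so by Newman's lemma it suffices to show that contracting either of two distinct blunt folds leads to a common string.

Suppose that a pivot of one fold is strictly inside a third of the other, $xx^Rx$. By Lemma 1 the whole first fold lies in that third, so up to reversal it gives a contraction $x\to\tilde x$. After performing it, we can do the same in the other two thirds and then contract $\tilde x\tilde x^R\tilde x$ to $\tilde x$. Contracting $xx^Rx$ first also leads to $\tilde x$.

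Otherwise no pivot of either fold is strictly inside a third of the other. If the folds share a pivot, they must have equal sizes and together form $xx^Rxx^R$. Both contractions then give the same string. If they share none, let their pivots be $p<q<p'<q'$ and their sizes $d$ and $d'$. Then $q\le p'-d'$ and $q+d\le p'$. Deleting the first two thirds of the left fold leaves the right fold intact. Deleting the last two thirds of the right fold leaves the left fold intact. So the two contractions commute. ∎

## 8 Conclusion

Normal forms of walks can be joined with logarithmically many string comparisons, however many contractions the join sets off. As a result, minimum chains and cycles can be inferred from a grammar without expanding it and maintained under arbitrary edits in polylogarithmic time. For a fixed set of colors, they can also be computed in polylogarithmic parallel time with linear work. We do not know whether a join can be done with a constant number of comparisons, or whether the inference problems can be solved in logarithmic space.

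## References

[1] J. A. Aslam and R. L. Rivest. Inferring graphs from walks. In *Proceedings of the Third Annual Workshop on Computational Learning Theory*, 1990.

[2] P. Charalampopoulos, T. Kociumaka, and P. Wellnitz. Faster approximate pattern matching: a unified approach. In *Proceedings of FOCS*, 2020. arXiv:2004.08350.

[3] A. Duyster and T. Kociumaka. Logarithmic-time internal pattern matching queries in compressed and dynamic texts. arXiv:2503.03488, 2025.

[4] P. Gawrychowski, A. Karczmarz, T. Kociumaka, J. Łącki, and P. Sankowski. Optimal dynamic strings. In *Proceedings of SODA*, 2018. arXiv:1511.02612.

[5] R. Hariharan. Optimal parallel suffix tree construction. *Journal of Computer and System Sciences*, 55(1):44–69, 1997.

[6] D. Kempa and T. Kociumaka. Dynamic suffix array with polylogarithmic queries and updates. In *Proceedings of STOC*, 2022. Section numbers refer to arXiv:2201.01285.

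[7] T. Kociumaka, J. Radoszewski, W. Rytter, and T. Waleń. Internal pattern matching queries in a text and applications. In *Proceedings of SODA*, 2015.

[8] M. Lohrey. Word problems and membership problems on compressed words. *SIAM Journal on Computing*, 35(5):1210–1240, 2006.

[9] G. Manacher. A new linear-time "on-line" algorithm for finding the smallest initial palindrome of a string. *Journal of the ACM*, 22(3):346–351, 1975.

[10] S. Narisada, D. Hendrian, R. Yoshinaka, and A. Shinohara. Linear-time online algorithm for inferring the shortest path from a walk. arXiv:1806.09806. Preliminary version in *Proceedings of SPIRE*, 2018.

[11] I. Pratt-Hartmann. Walking on words. arXiv:2208.08913.

[12] V. Raghavan. Bounded degree graph inference from walks. *Journal of Computer and System Sciences*, 49(1):108–132, 1994.

[13] B. Schieber and U. Vishkin. On finding lowest common ancestors: simplification and parallelization. *SIAM Journal on Computing*, 17(6):1253–1262, 1988.
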